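# The φ Curve through the Interpolation Threshold: Non-asymptotic Laws for Norm-based Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The shape of a learning curve depends on how capacity is measured. Wang, Chen, Rosasco and Liu measure it by the squared norm of the random feature estimator. They give an asymptotic deterministic equivalent for this norm and leave a non-asymptotic bound on its bias part open. Under their concentration assumption alone, we prove multiplicative non-asymptotic bounds for both the bias and the variance part, for every spectrum, target and penalty λ ≥ 0. We then show that the affine relation between the equivalents of norm and test risk holds for the random norm and risk themselves. This law needs no separation between width and sample size, and it remains true at the interpolation threshold, where the norm has no deterministic equivalent. Gaussian examples show that the rates for the bias and for the risk–norm law cannot be improved in general.

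## 1 Introduction

Which notion of capacity best explains test risk is a basic question in learning theory. Parameter counts lead to double descent [2], while classical theory points to the size of the weights [3]. For random feature models (RFMs), Wang et al. [1] computed a deterministic equivalent of the estimator's squared norm. Plotting the equivalent of the risk against it gives their φ curve.

Two gaps remain. First, their main theorem [1, Theorem 3.1] is asymptotic. Its non-asymptotic version [1, Theorem E.2] covers only the variance, and requires a lower bound on λ and spectrum-dependent growth conditions. The bias is left open in [1, Appendix E.2.2]. Second, the curve relates two deterministic quantities, and near the interpolation threshold these no longer describe the trained model. We therefore ask:

> *When does the norm follow its deterministic equivalent, and does it still determine the risk when it does not?*

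### 1.1 Contributions and findings

Our bounds use a margin $\Delta$, a spectral count $\delta$ and a target-dependent number $\eta\le\delta^{-1/2}$, all defined in Section 2.

| Quantity | In [1] | Relative error here, λ ≥ 0 | Result |
|---|---|---|---|
| Bias of the norm | asymptotic | $\Delta^{-1/2}+\eta$ | Theorem 3.1 |
| Variance of the norm | non-asymptotic for λ > 0, with further conditions | $\Delta^{-1/2}$ | Theorem 3.1 |
| Risk–norm relation | between equivalents | $\delta^{-1/2}$, between random quantities | Theorem 4.1 |

- **The bias has a non-asymptotic equivalent.** The constants do not depend on the dimension, spectrum, target or penalty.
- **The risk–norm relation does not require concentration of the norm.** At the threshold, risk and norm fluctuate together and their ratio concentrates.
- **The error terms are needed.** Propositions 3.4 and 4.2 give matching lower bounds on explicit families.

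We do not optimize the dependence on the confidence level, and we do not claim that the variance rate is optimal.

**Notations.** Calligraphic $\mathcal N,\mathcal R,\mathcal B,\mathcal V$ are random, and their sans-serif versions are deterministic. Constants $C,c$ depend only on $C_*$ in Assumption 1, unless stated otherwise. Fix $t\ge2$. The abbreviation *w.h.p.* means with probability at least $1-Ce^{-t}$. We write

$$x\lesssim y\ \text{ for }\ x\le t^Cy,\qquad x\approx_m y\ \text{ for }\ |x-y|\lesssim m^{-1/2}y .$$

In a hypothesis $m\ge t^C$, the exponent is large enough to make the errors $t^{C'}m^{-1/2}$ in the proof small. For matrices, $\|\cdot\|$ is the operator norm.

### 1.2 Related work

**Norm and risk.** Asymptotic formulas for the norm in spherical RFMs appear in [4, 5, 6]. Koehler et al. [7] bound the risk of interpolators by their norm for Gaussian data. Sun et al. [8] observe that the limiting risk and norm of isotropic linear regression share a singularity. They take the proportional limit before approaching the threshold, whereas Theorem 4.1 applies at $p=n$.

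**Deterministic equivalents.** Dimension-free risk formulas were proved for ridge regression [9], kernel regression [10], RFMs [11] and weak-to-strong training [12]. We use the sequence model and the sample-by-sample interpolation of Cheng and Montanari [9]. Our interpolation path is deterministic, as in Cheng [13]. Han and Xu [14] compare ridge estimators with the sequence model in the proportional regime. Reducing an RFM to kernel regression with a larger ridge follows Jacot et al. [15].

**Traceless observables.** Cipolloni, Erdős and Schröder [16] showed that traceless matrices obey improved two-resolvent bounds; see [17] for sample covariance matrices. We use this idea at the threshold and prove the dimension-free version that we need.

## 2 Preliminaries

Let $\varphi(x,w)=\sum_k\xi_k\psi_k(x)\phi_k(w)$, with orthonormal systems $(\psi_k)$ and $(\phi_k)$. The operator $\Lambda=\operatorname{diag}(\xi_k^2)\neq0$ is trace class and may have zero eigenvalues. Draw i.i.d. inputs $x_1,\dots,x_n$ and, independently, i.i.d. weights $w_1,\dots,w_p$. Put

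$$G_{ik}=\psi_k(x_i),\qquad U_{jk}=\phi_k(w_j),\qquad F=U\Lambda^{1/2},\qquad Z=GF^\top/\sqrt p .$$

The labels are $y=G\theta_*+\varepsilon$, with $\theta_*\in\ell_2$ and independent centered noise of variance $\sigma^2$. The estimator is $\hat a=(Z^\top Z+\lambda)^{-1}Z^\top y$, or $Z^+y$ if $\lambda=0$. Its norm and excess risk are

$$\mathcal N=\mathbb E_\varepsilon\|\hat a\|^2=\mathcal B_{\mathcal N}+\mathcal V_{\mathcal N},\qquad \mathcal R=\mathbb E_\varepsilon\|\theta_*-F^\top\hat a/\sqrt p\|^2,$$

where $\mathcal B_{\mathcal N}=\|\mathbb E_\varepsilon\hat a\|^2$.

Write $\mathrm{df}_j=\operatorname{Tr}\Lambda^j(\Lambda+\nu)^{-j}$. Let $\nu>0$ be the unique solution of

$$p\lambda=\nu\,n_*p_*,\qquad n_*:=n-\mathrm{df}_1\ge0,\qquad p_*:=p-\mathrm{df}_1\ge0 .$$

When $\lambda=0$ we assume $\operatorname{rank}\Lambda>\min(n,p)$, so that $\nu$ exists. Define

$$T=\nu\Lambda(\Lambda+\nu)^{-2},\qquad \delta=\operatorname{Tr}T=\mathrm{df}_1-\mathrm{df}_2,\qquad \mathsf D=n_*p_*+\delta(n_*+p_*),$$

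$$s_1=\theta_*^\top T\theta_*,\qquad s_2=\nu^2\|(\Lambda+\nu)^{-1}\theta_*\|^2 .$$

The number $\delta$ is a smoothed count of the eigenvalues comparable to $\nu$.

In the notation of [1], $\nu_2=\nu$, $\nu_1=\nu p_*/p$, $\chi=\delta/(\nu(p_*+\delta))$ and $1-\Upsilon=\mathsf D/(n(p_*+\delta))$. The equivalents of [1, Theorem 3.1] then read

$$\mathsf B_{\mathsf N}=\frac p\nu\cdot\frac{(n_*+\delta)s_1+\delta s_2}{\mathsf D},\qquad \mathsf V_{\mathsf N}=\frac p\nu\cdot\frac{\sigma^2\delta}{\mathsf D}. \tag{1}$$

That theorem expresses their sum $\mathsf N$ through the risk equivalent $\mathsf R$ of [11]:

$$\mathsf N=\frac{p}{\nu(p_*+\delta)}\Big[s_1+\frac\delta n(\mathsf R+\sigma^2)\Big]. \tag{2}$$

With $\varsigma^2=s_2/(n_*+\delta)$, our error parameters are

$$\Delta=\min\{n_*+\delta,\ p_*+\delta,\ n_*+p_*\},\qquad \eta=\frac{\varsigma\|T\theta_*\|+\varsigma^2\|T\|_F}{s_1+\varsigma^2\delta},$$

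and $\eta=0$ if $\theta_*=0$. Since $\|T\theta_*\|^2\le\|T\|s_1$, $\|T\|_F^2\le\|T\|\delta$ and $\|T\|\le1/4$,

$$\eta\le\min\big\{\delta^{-1/2},\ 2\varsigma\sqrt{\|T\|/s_1}\big\}. \tag{3}$$

## 3 Non-asymptotic deterministic equivalents for the norm

We use Assumption 1 of [1], written for finitely many whitened coordinates.

**Assumption 1 (Concentration).** For every $d$, each of $u=(\psi_k(x))_{k\le d}$ and $u=(\phi_k(w))_{k\le d}$ satisfies

$$\mathbb P\big(|u^\top Au-\operatorname{Tr}A|>s\|A\|_F\big)\le C_*e^{-s/C_*}\qquad\text{for all }A\succeq0,\ s\ge0.$$

**Theorem 3.1 (Deterministic equivalence of the norm).** Under Assumption 1, for every $\lambda\ge0$ and $\theta_*\in\ell_2$, if $\Delta\ge t^C$, then with probability at least $1-Ce^{-t}$,

$$|\mathcal B_{\mathcal N}-\mathsf B_{\mathsf N}|\le t^C(\Delta^{-1/2}+\eta)\,\mathsf B_{\mathsf N},\qquad |\mathcal V_{\mathcal N}-\mathsf V_{\mathsf N}|\le t^C\Delta^{-1/2}\,\mathsf V_{\mathsf N}.$$

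The proof is in Appendix B.2. At $\lambda=0$, one of $n_*,p_*$ vanishes, and substitution in (1) gives the following.

**Corollary 3.2 (Min-norm estimator).** Let $\lambda=0$, so that $\Delta=\min\{\delta,|n-p|\}$. Under the hypotheses of Theorem 3.1, w.h.p.

$$\mathcal V_{\mathcal N}\approx_\Delta\frac{\sigma^2p}{\nu|n-p|},\qquad \mathcal B_{\mathcal N}\approx_\Delta\frac{p\,\theta_*^\top(\Lambda+\nu)^{-1}\theta_*}{|n-p|}+\mathbf 1_{p<n}\frac{p\,\theta_*^\top\Lambda(\Lambda+\nu)^{-2}\theta_*}{p-\mathrm{df}_2}.$$

**Remark.** The last denominator is printed as $n-\mathrm{df}_2$ in [1, Corollary 3.2]. The value $p-\mathrm{df}_2$ is the one consistent with (1).

**Corollary 3.3 (Power law).** Let $\xi_k^2=k^{-\alpha}$ and $\theta_{*,k}=k^{-(1+2\alpha r)/2}$, with $\alpha>1$ and $r>0$. For all $n,p$ and $\lambda\ge0$, with constants depending on $\alpha$ and $r$,

$$\delta\ge c\,\mathrm{df}_1,\qquad \eta\le Cn^{-1/2},\qquad \Delta\ge c\min\big\{n,\ p,\ |n-p|+\sqrt{\lambda n^{1+\alpha}}\big\}.$$

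**Remark.** When $p/n$ stays away from 1, the relative error is thus $\lesssim n^{-1/2}+p^{-1/2}$ for every penalty. This is the rate that [1] sets as its target.

**Proposition 3.4 (Sharpness).** Let $G$ and $U$ have i.i.d. standard Gaussian entries and let $\theta_*\ne0$. For every deterministic $x>0$ and $0<\epsilon\le1/2$,

$$\mathbb P(|\mathcal B_{\mathcal N}-x|\le\epsilon x)\le C\epsilon\sqrt r$$

in each of the following cases.

1. $\lambda=0$, $p\ge n$ and $r=p-n+1$. Here $r=\Delta+1$ whenever $p-n\le\delta$.
2. $\lambda>0$, $\Lambda=I_r\oplus0$ with $r\le n$, and $\Lambda\theta_*=0$. Here $\eta=r^{-1/2}$, while $\Delta\ge\min(n,p)-r$.

**Remark.** By continuity, the zero eigenvalues in the second case can be made slightly positive. Hence, when the spectrum may vary with $n$, Assumption 1 alone does not imply $\mathcal B_{\mathcal N}/\mathsf B_{\mathsf N}\to1$.

## 4 Characterization of learning curves through the threshold

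Proposition 3.4 rules out any deterministic equivalent of the norm at $p=n$, $\lambda=0$. Relation (2) nevertheless holds there, with the random quantities on both sides.

**Theorem 4.1 (Risk–norm law).** Under Assumption 1, for every $n,p$, $\lambda\ge0$ and $\theta_*\in\ell_2$, if $\delta\ge t^C$, then w.h.p.

$$\mathcal N\approx_\delta\frac{p}{\nu(p_*+\delta)}\Big[s_1+\frac\delta n(\mathcal R+\sigma^2)\Big]. \tag{4}$$

If also $n_*+p_*\le t$, in particular if $p=n$ and $\lambda=0$, then w.h.p.

$$\mathcal R+\sigma^2\approx_\delta\nu\,\mathcal N. \tag{5}$$

For Gaussian noise, both statements also hold without averaging over $\varepsilon$.

**Remark.** For power-law spectra and $\lambda=0$, the relative error in (4) is $\lesssim\min(n,p)^{-1/2}$ at every width. At the peak, the position of the trained model along the line (5) is random, but the line is deterministic. The proof is in Appendix B.3.

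**Proposition 4.2 (Sharpness).** Let $G,U$ be standard Gaussian, $p=n$, $\lambda=\sigma=0$, $\theta_*\neq0$ and $\Lambda=I_{n+r}$ with $3\le r\le n$. For $0<\epsilon\le1/2$, relation (4) holds with relative error $\epsilon$ with probability at most $C\epsilon\sqrt\delta$.

## 5 Conclusion and future work

The norm follows its deterministic equivalent once $\Delta$ is large and $\eta$ is small. Its relation to the risk needs only a large $\delta$. Assumption 1 excludes many concrete nonlinear feature maps, and extending (4) to them is a natural next step. We also leave open the optimal rate for the variance part.

## A Results and proofs for linear regression

Let $G$ have i.i.d. rows $g_1,\dots,g_n\in\mathbb R^d$ with $\mathbb Egg^\top=I$ and

$$\|g^\top Hg-\operatorname{Tr}H\|_{L^q}\le Cq\|H\|_F\qquad\text{for all }H\text{ and }q\ge2. \tag{6}$$

Assumption 1 gives (6) after symmetrizing $H$ and splitting it into positive and negative parts. Condition (6) implies $\|\,\|Bg\|\,\|_{L^q}\le C\sqrt q\|B\|_F$. It is preserved by projecting onto a subspace and, up to the constant, by appending independent standard Gaussian coordinates. The proofs of our upper bounds use only isotropy and (6).

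We use two published inequalities.

- **Burkholder's inequality** [19], combined with Doob's. For martingale differences $\xi_j$ in a Hilbert space and $q\ge2$, the largest norm of a partial sum has $L^q$ norm at most $Cq(\sum_j\|\xi_j\|_{L^q}^2)^{1/2}$.
- **Covariance estimation** [18, Theorem 9], applied after multiplying each $g_i$ by a random sign. For $0\preceq B\preceq I$, $s\ge1$ and $x=(\operatorname{Tr}B+s)/r$, with probability at least $1-e^{-s}$,

$$\Big\|B^{1/2}\Big(\frac1r\sum_{i\le r}g_ig_i^\top-I\Big)B^{1/2}\Big\|\le C(\sqrt x+x). \tag{7}$$

### A.1 Quadratic functions of the ridge estimator

Fix $\Sigma\succeq0$, $\mu>0$ and $\theta\in\mathbb R^d$. Let $K=G\Sigma G^\top$ and $\hat\theta=\Sigma G^\top(K+\mu)^{-1}G\theta$. Let $\kappa>0$ solve $n=\mu/\kappa+\operatorname{Tr}Q$, where $Q=\Sigma(\Sigma+\kappa)^{-1}$. Within this appendix,

$$T=Q(I-Q),\quad a=\frac\mu\kappa,\quad\delta=\operatorname{Tr}T,\quad M=a+\delta=n-\operatorname{Tr}Q^2,\quad \varsigma^2=\frac{\|(I-Q)\theta\|^2}{M}.$$

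The sequence model is $\theta^{\rm s}=Q(\theta+\varsigma z)$, with $z$ standard Gaussian.

**Theorem A.1.** Let $M\ge t^C$. Let $f$ be a deterministic quadratic polynomial with quadratic part $x^\top Hx$, where $H$ is symmetric. W.h.p.,

$$|f(\hat\theta)-\mathbb Ef(\theta^{\rm s})|\lesssim\varsigma\|Q\nabla f(Q\theta)\|+\varsigma^2\mathcal K, \tag{8}$$

with either of the following choices:

(i) $\mathcal K=\|QHQ\|_F+M^{-1/2}\operatorname{Tr}QHQ$, provided $H\succeq0$;

(ii) $\mathcal K=\|Q^{1/2}HQ^{1/2}\|_F+|\operatorname{Tr}QHQ|$.

With choice (ii) and $\Sigma\succ0$, w.h.p. also

$$|x^\top Hx|\le2\mathcal K\big(\kappa\,x^\top\Sigma^{-1}x+\|Gx\|^2/a\big)\qquad\text{for all }x. \tag{9}$$

Finally, w.h.p.,

$$|\operatorname{Tr}K(K+\mu)^{-1}-\operatorname{Tr}Q|\lesssim M^{-1/2}\min(a,\delta). \tag{10}$$

*Proof.* By continuity we may assume $\Sigma\succ0$.

**Step 1: the interpolation.** For $0\le k\le n$, put $m=n-k$, $\rho_k=1/(m+M)$, $b=a/n$ and

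$$A_k=n\kappa\Sigma^{-1}+b^{-1}\sum_{i\le k}g_ig_i^\top,\qquad W_k=(A_k+m)^{-1},\qquad v_k=W_kA_0\theta .$$

Then $W_0=Q/n$, $v_0=(I-Q)\theta$ and $v_n=\theta-\hat\theta$. We track

$$e_k=b+\operatorname{Tr}W_k-1,\qquad\omega_k=\operatorname{Tr}W_k^2,\qquad\gamma_k=\prod_{j<k}(1-\omega_j),$$

$$u_k^{(1)}=\operatorname{Tr}W_kA_0W_k,\qquad u_k^{(2)}=b+\operatorname{Tr}W_k(A_k-A_0)W_k,\qquad u_k=u_k^{(1)}+u_k^{(2)}.$$

Initially $e_0=0$, $u_0^{(1)}=\delta/n$ and $u_0^{(2)}=a/n$. At all times,

$$m\omega_k=1+e_k-u_k. \tag{11}$$

Let $\bar\gamma_k=(m+Mk/n)/n$. Since $M\le n$, we have $1/2\le n\rho_k\bar\gamma_k\le1$.

For the step from $k$ to $k+1$, write $\rho=\rho_k$, $\omega=\omega_k$, $g=g_{k+1}$ and

$$V=(A_k+m-1)^{-1},\quad D=b+g^\top Vg,\quad J=I-Vgg^\top/D,\quad L=J(I+V).$$

The resolvent and Sherman–Morrison identities give

$$V=(I+V)W_k,\qquad W_{k+1}=JV=LW_k,\qquad W_{k+1}g=bVg/D.$$

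For constants $C_1,C_2$ fixed in Step 3, call time $k$ *good* if:

- (G1) $\|W_k\|\le C_1\rho_k$;
- (G2) $|e_k|\le C_2t^2\sqrt M\rho_k$;
- (G3) $\bar\gamma_k/2\le\gamma_k\le2\bar\gamma_k$ and $\gamma_ku_k\le2u_0$.

We perform the step only if $k$ is good and $D\ge1/2$. Otherwise all processes are frozen from time $k$ on. Every increment below is multiplied by the indicator that its step is performed. At a good time,

$$\|V\|+\omega\le C\rho,\quad\|V\|_F\le C\sqrt\rho,\quad\|V^2\|_F\le C\rho^{3/2},\quad u_k\le8M\rho .$$

We use two order symbols for scalars, vectors and matrices, the latter in Frobenius norm. Let $x\ge0$ be determined by $g_1,\dots,g_k$, and let $\mathbb E_k$ condition on these vectors.

- A variable is $\mathcal S(x)$ if its conditional $L^q$ norm is at most $(qt)^Cx$ for all $q\ge2$.
- It is $\mathcal M(x)$ if, in addition, its conditional mean has norm $\lesssim\sqrt\rho\,x$.

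Bounds of type $\mathcal S$ multiply, and every $\mathcal S(\sqrt\rho\,x)$ variable is $\mathcal M(x)$. By (6) and (G2),

$$g^\top V^2g=\omega+\mathcal S(\rho^{3/2}),\qquad \mathbf 1_{D\ge1/2}D^{-j}=1+\mathcal S(\sqrt\rho)\quad(j=0,1,2).$$

Consequently, any $X=\mathcal S(x)$ satisfies $D^{-j}X=\mathbb E_kX+\mathcal M(x)$, and the indicator of $D\ge1/2$ does not affect these symbols.

We have $\sum_{k<n}\rho_k^2\le1/M$ and $\sum_{k<n}\rho_k^{3/2}\le2M^{-1/2}$. For $2\le q\le2t$, Burkholder's inequality therefore gives

$$\xi_k=\mathcal M(\rho_kx_k)\quad\Longrightarrow\quad\Big\|\max_k\Big\|\sum_{j<k}\xi_j\Big\|\Big\|_{L^q}\lesssim M^{-1/2}\max_k\|x_k\|_{L^q}. \tag{12}$$

For $\xi_k=\mathcal S(\rho_k^2x_k)$, Minkowski's inequality gives the same bound with $M^{-1}$ in place of $M^{-1/2}$. Markov's inequality turns $L^t$ bounds into w.h.p. bounds. Any norm absorbed into a left-hand side below is finite because $W_k\preceq A_0^{-1}$.

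**Step 2: a common growth factor.** Let $X$ be a matrix determined at time $k$, and put $\tilde X=(I+V)X$. Then

$$\begin{aligned}(LX)^\top LX&=\tilde X^\top\Big[I-\frac{Vgg^\top+gg^\top V}{D}+\frac{g^\top V^2g}{D^2}gg^\top\Big]\tilde X\\&=\tilde X^\top(I-2V+\omega)\tilde X+\mathcal M(\rho\|X\|_F^2).\end{aligned}$$

The same calculation holds for the trace, since the random terms have rank one. Also $(1-\omega)(I+V)^2(I-2V+\omega)=I+O(\rho^2)$ in operator norm. Hence, both as matrices and in trace,

$$(1-\omega)(LX)^\top LX=X^\top X+\mathcal M(\rho\|X\|_F^2). \tag{13}$$

Take $X_k=W_kB$ with $B$ deterministic. Multiply (13) by $\gamma_k$ and apply (12), first to the trace, absorbing the error, and then to the matrix. Up to the stopping time, in $L^t$ and w.h.p.,

$$\gamma_k\|X_k\|_F^2\approx_M\|X_0\|_F^2,\qquad\|\gamma_kX_k^\top X_k-X_0^\top X_0\|_F\lesssim M^{-1/2}\|X_0\|_F^2. \tag{14}$$

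This covers $v_k$ and $u_k^{(1)}$. Moreover,

$$u_{k+1}^{(2)}=b+\|LW_k(A_k-A_0)^{1/2}\|_F^2+b\,g^\top V^2g/D^2,$$

so $(1-\omega)u_{k+1}^{(2)}=u_k^{(2)}+\mathcal M(\rho u_k^{(2)})$. In the same sense as (14),

$$\gamma_ku_k^{(j)}\approx_Mu_0^{(j)}\qquad(j=1,2). \tag{15}$$

**Step 3: w.h.p. the process is never frozen.** By (6), at a good time $D<1/2$ has conditional probability at most $Ce^{-c/\sqrt\rho}$. These probabilities sum to at most $Ce^{-t}$. We show that (G1)–(G3) hold up to and including the stopping time.

*Condition (G2).* Define

$$\xi_k^{(1)}=\frac{g^\top VA_0Vg}{D}-\operatorname{Tr}VA_0W_k,$$

$$\xi_k^{(2)}=\frac{b+g^\top V(A_k-A_0)Vg}{D}-b-\operatorname{Tr}V(A_k-A_0)W_k .$$

Using $(m-1)V^2=V-VA_kV$ and $(m-1)V-mW_k=-VA_kW_k$, we obtain

$$e_{k+1}-e_k=\operatorname{Tr}VW_k-\frac{g^\top V^2g}{D},\qquad (m-1)e_{k+1}-me_k=\xi_k^{(1)}+\xi_k^{(2)}. \tag{16}$$

Let $x_k=(m+M)e_k$. By (16) and $u_k\le8M\rho$, its increment has conditional $L^q$ norm at most $CqM\rho$. The conditional $L^2$ norm of $D-1$ is at most $C(|e_k|+\sqrt\rho)$. By Cauchy–Schwarz, the conditional mean of the increment is therefore at most

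$$CM\rho\,(\rho|x_k|+\sqrt\rho)$$

in absolute value. These constants depend on $C_1$, but not on $C_2$ or $t$.

The martingale part of $x_k$ is w.h.p. at most $Ct^2\sqrt M$. Since $\sum M\rho_k^2\le1$, Gronwall's inequality gives $|x_k|\le Ct^2\sqrt M$. This determines $C_2$ from $C_1$.

*Condition (G3).* By (11),

$$\gamma_{k+1}=\frac{m-1}{m}\gamma_k+\frac1m\gamma_k(u_k-e_k).$$

By (15) and (G2), $\gamma_k(u_k-e_k)\approx_Mu_0$. The sequence $\bar\gamma_k$ solves the same recursion with $u_0$ in place of $\gamma_k(u_k-e_k)$. Each update is a convex combination and $u_0\le\bar\gamma_k$, so

$$\gamma_k\approx_M\bar\gamma_k. \tag{17}$$

Together with (15), this proves (G3).

*Condition (G1).* Fix a small $c_0\le1/4$. Put $r=\lfloor c_0M\rfloor$ and $C_1=2/c_0^2$. For $m\ge r$, (G1) follows from $\|W_k\|\le1/m$.

At $m=2r$, equations (11), (15) and (17) give $m\omega_k\le3c_0$, and (G2) gives $\operatorname{Tr}W_k\le2$. Let $B=(I+A_k/(c_0m))^{-1}$. Considering $x\le1$ and $x>1$ separately shows that

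$$\frac1{1+x/c_0}\le\frac4{(1+x)^2}+\frac{2c_0}{1+x}\qquad(x\ge0).$$

Hence $\operatorname{Tr}B\le4m^2\omega_k+2c_0m\operatorname{Tr}W_k\le32c_0r$.

Apply (7) to the next $r$ samples with $s=c_0r$. For small enough $c_0$, w.h.p. $r^{-1}\sum g_ig_i^\top\succeq I-B^{-1}/2$. This rearranges to $A_k+4c_0\sum g_ig_i^\top\succeq2c_0r$. Since $b\le1$, we get $A_{n-r}\succeq2c_0r$, which gives (G1) at all remaining times.

**Step 4: proof of (10).** The difference in (10) equals

$$\operatorname{Tr}A_0(W_0-W_n)=\sum_k\xi_k^{(1)}=-\sum_k\xi_k^{(2)}.$$

The last equality follows from (16), because $me_k$ vanishes at both endpoints. We have $\xi_k^{(j)}=\mathcal M(u_k^{(j)})=\mathcal M(\rho\, n\gamma_ku_k^{(j)})$. By (12) and (15), the $j$th sum is $\lesssim M^{-1/2}nu_0^{(j)}$ in absolute value. This proves (10).

**Step 5: the quadratic part.** Put $\Xi_k=W_kHW_k$, $\pi_k=\operatorname{Tr}\Xi_k$ and $\varkappa=\mathcal K/n^2$. Both choices of $\mathcal K$ give $|\pi_0|\le\sqrt M\varkappa$. We claim that w.h.p., for all $k$,

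$$\gamma_k\|\Xi_k\|_F+|\gamma_k\pi_k-\pi_0|\lesssim\varkappa. \tag{18}$$

For choice (i), this is (14) with $B=H^{1/2}$.

For either choice, $\Xi:=VHV=(I+V)\Xi_k(I+V)$ satisfies

$$\|\Xi\|_F\le C\|\Xi_k\|_F,\qquad|\operatorname{Tr}\Xi-\pi_k|+|\operatorname{Tr}V\Xi|\le C\sqrt\rho\,\|\Xi_k\|_F. \tag{19}$$

For choice (ii), let $P_k=\|W_k^{1/2}HW_k^{1/2}\|_F^2$, so $P_0\le n^2\varkappa^2$. Stop also when $P_k>2n^2\varkappa^2$. Before that time, (G1) gives $\gamma_k\|\Xi_k\|_F\le C\varkappa$. Now

$$\pi_{k+1}=\operatorname{Tr}\Xi-\frac{2g^\top V\Xi g}{D}+\frac{g^\top V^2g\;g^\top\Xi g}{D^2},\qquad \pi_k=\operatorname{Tr}\Xi-2\operatorname{Tr}V\Xi+O(\rho^{3/2}\|\Xi\|_F).$$

It follows that

$$(1-\omega)\pi_{k+1}-\pi_k=2(1-1/D)\operatorname{Tr}V\Xi+\mathcal M\big(\rho|\pi_k|+\rho\|\Xi_k\|_F\big).$$

The variable $\mathbf 1_{D\ge1/2}(1-1/D)$ differs from $D-1$ by at most $2(D-1)^2$. Its conditional mean is thus $O(|e_k|+\rho)$, and by (G2) the variable is $\mathcal M(\sqrt{M\rho})$. With (19),

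$$\gamma_{k+1}\pi_{k+1}-\gamma_k\pi_k=\mathcal M\big(\rho(\gamma_k|\pi_k|+\sqrt M\varkappa)\big).$$

By (12), $\max_k\gamma_k|\pi_k|\lesssim\varkappa$ in $L^{2t}$.

Next, with $Y=V^{1/2}HV^{1/2}$,

$$P_{k+1}=\|Y\|_F^2-\frac{2\|YV^{1/2}g\|^2}{D}+\frac{(g^\top\Xi g)^2}{D^2},\qquad P_k=\|Y\|_F^2-2\operatorname{Tr}VY^2+O(\rho^2P_k).$$

Hence $P_{k+1}-P_k=\mathcal M(\rho P_k)+\mathcal S(\pi_k^2+\rho^2P_k)$. Since $\pi_k^2\le C\rho^2n^2(\gamma_k\pi_k)^2$, summation gives $|P_k-P_0|\lesssim M^{-1/2}n^2\varkappa^2$.

W.h.p. the additional stop therefore never occurs, which proves (18). Inequality (9) follows from $|x^\top Hx|\le\sqrt{P_n}\,x^\top A_nx$.

**Step 6: proof of (8).** The case $\theta=0$ is trivial, so rescale to $\|v_0\|=1$. Stop also if (17), (18) or $\gamma_k\|v_k\|^2\approx_M1$ fails. Before stopping,

$$\|v_k\|^2\le Cn\rho,\qquad\|\Xi\|_F+M^{-1/2}|\operatorname{Tr}\Xi|\lesssim\varkappa n\rho. \tag{20}$$

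Let $\bar f(v)=f(\theta-v)$ and $z_k=\frac12W_k\nabla\bar f(v_k)$. Put $\tilde v=(I+V)v_k$ and $h=v_k-gg^\top\tilde v/D$. Since $v_{k+1}-v_k=Vh$,

$$z_{k+1}=Lz_k+J\Xi h,\qquad\bar f(v_{k+1})-\bar f(v_k)=2z_k^\top(I+V)h+h^\top\Xi h. \tag{21}$$

For any matrix $B$ determined at time $k$, we have $Bh=\mathcal M(\|B\|_F\|v_k\|)$. Also

$$g^\top\Xi h=-(\operatorname{Tr}\Xi)\,g^\top\tilde v/D+\mathcal S(\|\Xi\|_F\|v_k\|). \tag{22}$$

Finally, $Vgg^\top\tilde v/D^2=\mathcal M(\sqrt\rho\|v_k\|)$, because $\|V\tilde v\|\le C\rho\|v_k\|$. These three facts and (20) give

$$J\Xi h=\Xi h-Vg\,(g^\top\Xi h)/D=\mathcal M\big(\varkappa(n\rho)^{3/2}\big).$$

Set $\zeta_k=\sqrt{\gamma_k}\|z_k\|$. Using (13) and $Lz_k=z_k+\mathcal S(\sqrt\rho\|z_k\|)$,

$$\zeta_{k+1}^2-\zeta_k^2=\mathcal M\big(\rho(\zeta_k^2+n\varkappa\zeta_k)\big)+\mathcal S(\rho^2n^2\varkappa^2).$$

By (12), $\zeta:=\|\max_k\zeta_k\|_{L^{2t}}$ satisfies

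$$\zeta^2\le\|z_0\|^2+t^C\big(M^{-1/2}\zeta^2+M^{-1/2}n\varkappa\zeta+n^2\varkappa^2/M\big).$$

Thus $\zeta\lesssim\|z_0\|+n\varkappa/\sqrt M$. The term $2z_k^\top(I+V)h$ in (21) is $\mathcal M(\rho n\zeta_k)$, so its sum is $\lesssim n\zeta/\sqrt M$ in absolute value.

For the last term of (21), equations (17)–(20) and (22) give

$$\begin{aligned}h^\top\Xi h&=(\operatorname{Tr}\Xi)(g^\top\tilde v)^2/D^2+\mathcal S(\|\Xi\|_F\|v_k\|^2)\\&=\frac{\pi_0}{\bar\gamma_k\bar\gamma_{k+1}}+\mathcal M\big(\rho n^2\varkappa/\sqrt M\big)+\mathcal S(\rho^2n^2\varkappa).\end{aligned}$$

Since $\bar\gamma_k$ is affine in $k$, we have $\sum_{k<n}(\bar\gamma_k\bar\gamma_{k+1})^{-1}=n/(\bar\gamma_0\bar\gamma_n)=n^2/M$. Therefore, w.h.p.,

$$\Big|\bar f(v_n)-\bar f(v_0)-\frac{n^2\pi_0}{M}\Big|\lesssim\frac{n\|z_0\|}{\sqrt M}+\frac{n^2\varkappa}{M}.$$

This is (8), because $\varsigma^2=1/M$, $n^2\pi_0=\operatorname{Tr}QHQ$ and $2n\|z_0\|=\|Q\nabla f(Q\theta)\|$. ∎

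### A.2 Consequences

**Lemma A.2 (Averaging).** Let $f_1$ and $f_2\ge0$ be random polynomials of degree at most two in an independent standard Gaussian vector $z$. If $|f_1|\le f_2$ w.h.p., then $|\mathbb E_zf_1|\le C\,\mathbb E_zf_2$ w.h.p.

*Proof.* Gaussian hypercontractivity gives $\mathbb E_zf_1^4\le81(\mathbb E_zf_1^2)^2$. By Paley–Zygmund, $|f_1|\ge|\mathbb E_zf_1|/2$ has $z$-probability at least $1/144$. By Markov's inequality, $f_2>432\,\mathbb E_zf_2$ has $z$-probability at most $1/432$, and w.h.p. so does $|f_1|>f_2$. Some $z$ therefore lies in the first event and in neither of the others. ∎

**Corollary A.3.** If $M\ge t^C$, each of the following holds w.h.p.

(a) $\|\theta-\hat\theta\|^2\approx_Mn\varsigma^2$.

(b) For a deterministic matrix $B$, $\ \|(K+\mu)^{-1}GB\|_F^2\approx_M\|(\Sigma+\kappa)^{-1}B\|_F^2/M$.

(c) With $E=\theta^\top T\theta+\varsigma^2\delta$,

$$|\kappa\,\hat\theta^\top\Sigma^+\hat\theta-E|\lesssim\varsigma\|T\theta\|+\varsigma^2\|T\|_F+M^{-1/2}E.$$

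*Proof.* For (a) and (c), apply Theorem A.1(i) to $\|\theta-x\|^2$ and $\kappa x^\top\Sigma^+x$. In (a), use $M+\operatorname{Tr}Q^2=n$ and $\|Q^2\|_F\le\sqrt n$.

For (b), first let $B=\theta$. Append $r$ Gaussian coordinates to $g$, with eigenvalue $\epsilon$ in $\Sigma$ and target coefficient zero. Apply Theorem A.1(i) to $f(x)=\|x_{\rm new}\|^2/(r\epsilon^2)$, for which the gradient term vanishes. As $\epsilon\to0$,

$$f(\hat\theta)\to\frac{\chi_r^2}{r}\|(K+\mu)^{-1}G\theta\|^2,\qquad\mathbb Ef(\theta^{\rm s})\to\frac{\varsigma^2}{\kappa^2},\qquad\mathcal K\to\frac{r^{-1/2}+M^{-1/2}}{\kappa^2}.$$

Now let $r\to\infty$. For general $B$, take $\theta=Bz$ and apply Lemma A.2. ∎

**Lemma A.4 (Stability).** Multiplying $\kappa$ by $e^s$ changes each eigenvalue of $Q$, $I-Q$, $T$ and $(\Sigma+\kappa)^{-1}$ by a factor in $[e^{-|s|},e^{|s|}]$. If a trial value $\kappa_0$ satisfies

$$|n-\mu/\kappa_0-\operatorname{Tr}Q(\kappa_0)|\le\epsilon\,\big(\mu/\kappa_0+\operatorname{Tr}T(\kappa_0)\big),\qquad\epsilon\le1/2,$$

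then the solution $\kappa$ satisfies $|\log(\kappa/\kappa_0)|\le2\epsilon$.

*Proof.* The logarithmic derivatives of these eigenvalues lie in $[-1,1]$. The derivative of $n-\mu/\kappa-\operatorname{Tr}Q$ in $\log\kappa$ is $\mu/\kappa+\operatorname{Tr}T$. Integrate and use $1-e^{-2\epsilon}\ge\epsilon$. ∎

## B Proofs for random feature ridge regression

It suffices to prove Theorems 3.1 and 4.1 in finite dimension, with $\Lambda\succ0$ and $\lambda>0$. For $\lambda>0$, the random quantities are continuous in $Z$, $G\theta_*$, $F\theta_*$, $FF^\top$ and $\|\theta_*\|$. These converge in probability under truncation and under perturbation of $\Lambda$. As $\lambda\downarrow0$, $\hat a\to Z^+y$. The deterministic quantities converge in each limit, and our constants are uniform.

### B.1 The feature layer

Let $S=F^\top F/p$. A subscript $S$ denotes the quantities of Appendix A for $(\Sigma,\mu,\theta)=(S,\lambda,\theta_*)$ with $n$ samples. These depend only on $F$. Put $M_p=p_*+\delta$.

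**Lemma B.1.** If $M_p\ge t^C$, then w.h.p., with each relation holding as $\approx_{M_p}$,

$$\kappa_S\approx\frac{\nu p_*}p,\qquad\delta_S\approx\frac{p_*\delta}{M_p},\qquad M_S\approx\frac{\mathsf D}{M_p},\qquad\theta_*^\top T_S\theta_*\approx\frac{p_*s_1}{M_p}. \tag{23}$$

If $\delta\ge t^C$, then w.h.p. also

$$\|(I-Q_S)\theta_*\|^2\lesssim s_1+s_2,\qquad\|T_S\|_F\lesssim\frac{\delta_S}{\sqrt\delta},\qquad\|T_S\theta_*\|^2\lesssim\frac{\delta_S}\delta\,\theta_*^\top T_S\theta_*. \tag{24}$$

If in addition $p_*\le\delta$, then w.h.p. $R=(FF^\top+\nu p_*)^{-1}$ satisfies

$$\operatorname{Tr}R\approx_\delta\frac1\nu,\qquad\|R\|_F\lesssim\frac1{\nu\sqrt\delta},\qquad\|RF\theta_*\|^2\le\frac{2s_1}{\nu\delta}. \tag{25}$$

*Proof.* Apply Appendix A to the $p$ rows of $U$, with $\Sigma=\Lambda$ and $\mu=\nu p_*$. The effective ridge is $\nu$, with $a=p_*$ and margin $M_p$.

At the trial value $\kappa_0=\mu/p$, the matrices $Q_S,T_S$ become $Q_0=F^\top RF$ and $T_0=\mu F^\top R^2F$. Inequality (10), and Corollary A.3(b) with $B=\Lambda^{1/2}$ and $B=\Lambda^{1/2}\theta_*$, give

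$$|\operatorname{Tr}Q_0-\mathrm{df}_1|\lesssim\frac{\min(p_*,\delta)}{\sqrt{M_p}},\qquad\operatorname{Tr}T_0\approx_{M_p}\frac{p_*\delta}{M_p},\qquad\|RF\theta_*\|^2\approx_{M_p}\frac{s_1}{\nu M_p}.$$

Since $\lambda/\kappa_0=n_*$, Lemma A.4 gives (23). It also allows us to prove (24) with $Q_0,T_0$ in place of $Q_S,T_S$. The first and third claims of (25) follow from the same display, using $\mu\operatorname{Tr}R=p-\operatorname{Tr}Q_0$.

For the first claim of (24), apply Theorem A.1(i) with target $\Lambda^{1/2}\theta_*$ and $f(x)=\|\theta_*-\Lambda^{-1/2}x\|^2$. The random value is $\|(I-Q_0)\theta_*\|^2$. The sequence-model mean is $s_2+\delta s_1/M_p$, and the error is $\lesssim\sqrt{s_1s_2}+s_1$.

If $p_*>\delta$, then $\delta_S\asymp\delta$, and the rest of (24) follows from $\|T_S\|\le1$.

Suppose $p_*\le\delta$, so $\delta_S\asymp p_*$. Repeat the estimates with ridge $\mu'=\mu+\nu\sqrt\delta$ and resolvent $R'$. By Lemma A.4, the new effective ridge is $\approx_\delta\nu$ and the new margin is $\approx_\delta M_p$. With $w=F\theta_*$, it follows that

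$$\operatorname{Tr}R'\approx_\delta\operatorname{Tr}R,\qquad\|R'w\|^2\approx_\delta\|Rw\|^2.$$

Put $X=\nu\sqrt\delta\,R$, so $R'=R(I+X)^{-1}$. The trace comparison gives $\operatorname{Tr}X^2(I+X)^{-1}\lesssim1$. Hence $\|X\|\lesssim1$, and then $\|X\|_F\lesssim1$, which completes (25).

The second comparison, with $1-(1+x)^{-2}\ge x/(1+x)$, gives $w^\top R^3w\lesssim w^\top R^2w/(\nu\delta)$. Now (24) follows from $\|T_0\|_F\le\mu\|R\|_F$ and $\|T_0\theta_*\|^2\le\mu^2w^\top R^3w$. ∎

### B.2 Proof of Theorem 3.1

Let $X=G\Lambda^{1/2}$, $S'=X^\top X/n$ and $\lambda'=p\lambda/n$. Then

$$(Z^\top Z+\lambda)^{-1}Z^\top=\frac{\sqrt p}n(US'U^\top+\lambda')^{-1}UX^\top .$$

Let $\kappa'$ and $M'$ be the effective ridge and margin for $(S',\lambda')$ with $p$ samples. Apply (23) with the two layers exchanged, which leaves $\nu$ unchanged. W.h.p.,

$$n\kappa'\approx_\Delta\nu n_*,\qquad M'\approx_\Delta\frac{\mathsf D}{n_*+\delta}\ge p_*+\frac12\min(n_*,\delta)\ge\frac\Delta2 .$$

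Condition on $G$ and apply Corollary A.3(b) to $U$, followed by Lemma A.4. For a matrix $Y$ determined by $G$, w.h.p.

$$\|(Z^\top Z+\lambda)^{-1}Z^\top Y\|_F^2\approx_\Delta\frac{p(n_*+\delta)}{\mathsf D}\,\|(X^\top X+\nu n_*)^{-1}X^\top Y\|_F^2 .$$

The last squared norm belongs to the problem $\Sigma=\Lambda$, $\mu=\nu n_*$, which has effective ridge $\nu$ and margin $n_*+\delta$.

- For $Y=G\theta_*$, Corollary A.3(c) shows that it equals $(s_1+\varsigma^2\delta)/\nu$ with relative error $\lesssim\Delta^{-1/2}+\eta$.
- For $Y=\sigma I$, Corollary A.3(b) with $B=\Lambda^{1/2}$ shows that it is $\approx_\Delta\sigma^2\delta/(\nu(n_*+\delta))$.

Multiplying by the prefactor gives the two expressions in (1). ∎

### B.3 Proof of Theorem 4.1

**Removing the noise.** The averaged quantities depend on the noise only through $\sigma^2$, so take it Gaussian. If $\sigma>0$, append $\varepsilon_i/\sigma$ to the $i$th row of $G$, with eigenvalue $0$ and target coefficient $\sigma$. Append an independent Gaussian column to $U$.

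The enlarged problem is noiseless, has the same $\nu,\delta,s_1$ and $\hat a$, and has its risk increased by $\sigma^2$. The noiseless theorem thus gives the unaveraged statements, and Lemma A.2 gives the averaged ones. From now on $\sigma=0$.

**Conditioning on the features.** Fix $F$ in the event of Lemma B.1. With $\hat\theta=F^\top\hat a/\sqrt p$ and $v=\theta_*-\hat\theta$, we have $\mathcal N=\hat\theta^\top S^+\hat\theta$ and $\mathcal R=\|v\|^2$. Put $E_S=\theta_*^\top T_S\theta_*+\varsigma_S^2\delta_S$. By (23) and (24),

$$\tfrac14\big(n_*+\min(p_*,\delta)\big)\le M_S\le2(n_*+p_*),\qquad \varsigma_S\|T_S\theta_*\|+\varsigma_S^2\|T_S\|_F\lesssim\frac{E_S}{\sqrt\delta}. \tag{26}$$

By (23), relation (4) follows from

$$\kappa_S\mathcal N\approx_\delta\theta_*^\top T_S\theta_*+\frac{\delta_S}n\mathcal R. \tag{27}$$

Fix $m_0=t^{C_3}$ so large that the earlier results apply, with relative errors at most $1/4$, whenever the margin is at least $m_0/4$. The exponent in the hypothesis $\delta\ge t^C$ is chosen after $C_3$.

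**Case 1: $n_*+p_*\ge\delta/4$.** Here $M_S\ge\delta/16$. Corollary A.3(a), (c) and (26) give (27).

**Case 2: $m_0\le n_*+p_*<\delta/4$.** Here $m_0/4\le M_S\le\delta/2\le n/2$. Define

$$\beta=\frac{\delta_S}{n-M_S}\le1,\qquad f(x)=\kappa_Sx^\top S^+x-\beta\|\theta_*-x\|^2 .$$

The choice of $\beta$ makes $Q_SHQ_S=T_S-\beta Q_S^2$ traceless. Also $Q_S\nabla f(Q_S\theta_*)=2(1+\beta)T_S\theta_*$. By (23) and (25),

$$\|Q_S^{1/2}HQ_S^{1/2}\|_F\le C\nu p_*\|R\|_F+\beta\sqrt{n-M_S}\lesssim\delta_S/\sqrt\delta .$$

Theorem A.1(ii) and (26) now give

$$|\kappa_S\mathcal N-\beta\mathcal R-E_S+\beta n\varsigma_S^2|\lesssim E_S/\sqrt\delta .$$

Since $\beta-\delta_S/n=\beta M_S/n$, Corollary A.3(a) gives

$$(\beta-\delta_S/n)\,|\mathcal R-n\varsigma_S^2|\lesssim\beta\sqrt{M_S}\,\varsigma_S^2\lesssim E_S/\sqrt\delta .$$

Together these show that the two sides of (27) differ by $\lesssim E_S/\sqrt\delta$. The right side is at least $E_S/2$, again by Corollary A.3(a). This proves (27).

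**Case 3: $n_*+p_*<m_0$.** Here $|n-p|<m_0$, and powers of $m_0$ are absorbed in $\lesssim$.

*One-sided bounds.* Increase the penalty to the value $\lambda'$ at which $n_*'+p_*'=m_0$, and mark the corresponding quantities with primes. A termwise comparison gives

$$\delta(1-\nu/\nu')\le\mathrm{df}_1-\mathrm{df}_1'\le m_0/2 .$$

Hence $\nu\le\nu'\le2\nu$, the numbers $\delta',s_1',s_2'$ are comparable to $\delta,s_1,s_2$, and $\Delta'=m_0$.

The norm decreases with the penalty, so Theorem 3.1 and (3) give, w.h.p.,

$$\mathcal N\ge\mathcal N'\ge\frac{c\,p(s_1+s_2)}{\nu m_0}.$$

The training residual increases with the penalty. Corollary A.3(b), (24) and (26), all at $\lambda'$, give

$$\|Gv\|^2\le\|Gv'\|^2\le2M_S'\|(I-Q_S')\theta_*\|^2\lesssim s_1+s_2.$$

Therefore

$$p\,(s_1+\|Gv\|^2)\lesssim\nu\mathcal N. \tag{28}$$

*The norm as a quadratic form in $v$.* Let $K=FF^\top$. By (25), $\nu p_*\|R\|\lesssim\delta^{-1/2}$. Thus $K$ is invertible, and (25) holds for $K^{-1}$ up to constants.

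We have $\hat a=\sqrt p\,K^{-1}F(\theta_*-v)$. By (25) and (28), $p\|K^{-1}F\theta_*\|^2\lesssim\mathcal N/\delta$. Consequently

$$v^\top S^+v=p\|K^{-1}Fv\|^2\approx_\delta\mathcal N. \tag{29}$$

*A bound for all vectors with small residual.* The vector $v$ lies in the span of $\theta_*$ and the rows of $F$. This space is independent of $G$ and has dimension $d\in\{p,p+1\}$. On it, define

$$H=\nu S^+-\beta I,\qquad\beta=\nu\operatorname{Tr}S^+/d .$$

Then $\operatorname{Tr}H=0$, and (25) gives $\beta\approx_\delta1$ and $\|H\|_F\le\nu p\|K^{-1}\|_F\lesssim p/\sqrt\delta$.

Apply (9) to the rows of $G$ projected onto this space. Take $\Sigma=I$, $\kappa=4m_0/n$ and $\mu=\kappa a$, where

$$a=n-\frac d{1+\kappa}=\frac{n-d+4m_0}{1+\kappa}\ge m_0 .$$

The margin is at least $m_0$, and $\mathcal K\le\|H\|_F$. Since (9) holds for all vectors simultaneously, it applies to $v$. With (28),

$$|v^\top Hv|\lesssim\frac p{\sqrt\delta}\Big(\frac{\mathcal R}n+\|Gv\|^2\Big)\lesssim\frac{\mathcal R+\nu\mathcal N}{\sqrt\delta}.$$

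Combining this with (29) gives $\nu\mathcal N\approx_\delta\mathcal R$, which is (5). Finally, $p\delta/(n(p_*+\delta))\approx_\delta1$, and (28) gives $ps_1/(\nu\delta)\lesssim\mathcal N/\delta$. This proves (4). ∎

### B.4 Proofs for power laws and sharpness

*Proof of Corollary 3.3.* For $\nu\le1$, integral comparison shows that $\delta$ and $\mathrm{df}_1$ are both of order $\nu^{-1/\alpha}$. For $\nu>1$, we have $\delta\ge\mathrm{df}_1/2$. Thus $\delta\ge c\,\mathrm{df}_1$, which gives $n_*+\delta\ge cn$ and $p_*+\delta\ge cp$.

If $n_*+p_*\le\min(n,p)/2$, then $n\asymp p\asymp\mathrm{df}_1\le C\nu^{-1/\alpha}$, so $\nu\le Cn^{-\alpha}$. The bound on $\Delta$ follows from $(n_*+p_*)^2=(n-p)^2+4p\lambda/\nu$.

By (3), it remains to show $\|T\|s_2\le Cs_1$. For $\nu>1$, use $\|T\|\le1/\nu$, $s_1\ge1/(4\nu)$ and $s_2\le\|\theta_*\|^2$. For $\nu\le1$, let $k_0=\lfloor\nu^{-1/\alpha}\rfloor$. The indices $k\le k_0$ contribute at most $s_1$ to $s_2$. The others contribute at most

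$$\sum_{k>k_0}\theta_{*,k}^2\le C\sum_{k_0<k\le2k_0}\theta_{*,k}^2\le Cs_1.\qquad∎$$

*Proof of Proposition 3.4.* The density of $\log\chi_r^2$ is at most $C\sqrt r$. It therefore suffices to exhibit an independent factor $(\chi_r^2)^{\pm1}$ in $\mathcal B_{\mathcal N}$. Put $y_0=G\theta_*$.

In the first case, given $G$, the matrix $pZZ^\top$ is Wishart with $p$ degrees of freedom and covariance $G\Lambda G^\top$. By [20, Theorem 3.2.12],

$$\mathcal B_{\mathcal N}=y_0^\top(ZZ^\top)^{-1}y_0=\frac{p\,y_0^\top(G\Lambda G^\top)^{-1}y_0}{\chi^2_{p-n+1}},$$

with the denominator independent of $G$.

In the second case, $y_0$ is an isotropic Gaussian vector independent of $U$ and of the first $r$ columns of $G$. The bias is a quadratic form in its projection onto the span of those columns. The squared length of that projection supplies the factor $\chi_r^2$. ∎

*Proof of Proposition 4.2.* Here $\nu=r/n$ and $\delta=nr/(n+r)\ge r/2$. Let $\Pi$ project onto $\ker G$, which has dimension $r$. The estimator interpolates, so

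$$\theta_*-F^\top\hat a/\sqrt n=\Pi\theta_*-\Pi F^\top\hat a/\sqrt n.$$

Given $G$, the Gaussian matrix $F\Pi$ is independent of $Z$. Given $(G,Z)$, the ratio $n\mathcal R/\mathcal N$ is therefore noncentral $\chi_r^2$, with density at most $C/\sqrt r$. Relation (4) with relative error $\epsilon$ confines this ratio to an interval of length at most $C\epsilon r$, determined by $(G,Z)$. Its probability is at most $C\epsilon\sqrt r\le C\epsilon\sqrt\delta$. ∎
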